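\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\myparagraph}[1]{\vspace*{0.5em}\par\noindent\textbf{#1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\supq}{\mathbb{S}}
\newcommand{\Leg}{\mathcal{L}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dfl}{$\Delta$-FL}
\DeclareMathOperator{\sinc}{sinc}

\title{The Price of Within-Cohort Comparisons\\ in Superquantile Federated Learning}
\author{Claude}
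\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Superquantile aggregation compares the loss of a client only with those of the other clients in its round. We determine the best accuracy available to any algorithm with this property. For a large population, a fixed tail threshold, a strongly convex objective and $T\ge m\log m$ rounds of $m$ clients, the minimax error is of order $1/(m\min\{m,\log T\})$. The lower bound allows randomization, unlimited local computation and unlimited server memory, and it holds for affine losses in one dimension. It is attained by federated averaging with signed weights that depend only on the ranks of the losses. The same rate governs near-stationarity in the nonconvex case. In a population of $n$ clients, the logarithmic regime lasts until $T$ is of order $n/m^2$, when the cohorts overlap enough to permit a polynomial rate.
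\end{abstract}

\section{Introduction}

In cross-device federated learning, a server trains a model on a large population of clients, of which it meets only a small random \emph{cohort} in each round~\cite{mcmahan}. A model with small average loss may still serve atypical clients badly. Pillutla, Laguel, Malick and Harchaoui~\cite{pillutla} therefore minimize the superquantile of the client losses, that is, the mean of their largest $\theta$-fraction.

Their algorithm, \dfl{}, finds the tail afresh in every round and averages the updates of the $\theta m$ worst clients in a cohort of $m$. Suppose that the losses are convex, smooth, $G$-Lipschitz and bounded by $B$, and that the regularization parameter is $\lambda$. Up to logarithms and terms that decay faster in $T$, they bound the error after $T$ rounds by
\begin{equation}\label{eq:source}
  \frac{G^2}{\lambda T}+\frac{B}{\sqrt{\theta m}}\,.
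\end{equation}
The second term arises because the tail of a cohort differs from the tail of the population. For the same reason, their nonconvex guarantee concerns a surrogate objective.

One could hope that a better aggregation rule would remove this term. The server meets up to $mT$ clients. It could store everything they report, recognize types of clients from their gradients, and align different cohorts using the gaps between the losses. We show that, in the worst case, all such strategies gain only a factor $\log T$ over plain tail averaging, and that this gain eventually stops.

\subsection{Contributions}

We call an algorithm \emph{cohort-relative} if it sees the loss functions of each cohort up to one common additive constant. The versions of \dfl{} whose convergence is analyzed in~\cite{pillutla} are cohort-relative, with any number of local steps. Throughout, we write
\[
  \ell=\min\{m,\log T\}\,.
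\]

\myparagraph{Lower Bound}
In a large population, every cohort-relative algorithm has worst-case error at least of order
\[
  \frac{G^2}{\lambda\,\ell\,(\theta m+\ell)}\,.
\]
The proof builds two populations whose minimizers have opposite signs, while their cohorts have nearly the same distribution.

\myparagraph{A Matching Algorithm}
We replace the tail average by a signed combination of the gradients, sorted by loss. This takes one weighted sum per round and gives an error of order
\[
  \frac{G^2}{\lambda T}+\frac{G^2}{\lambda\,\theta m\,\ell}\,.
\]
Once the second term dominates, the two bounds agree up to absolute constants for $T\le e^{\theta m}$. For larger $T$ they agree up to a factor depending only on $\theta$. Thus the $m^{-1/2}$ in~\eqref{eq:source} can be improved to $1/(m\log T)$, down to a floor of $1/m^2$, and no further. We prove analogous bounds for near-stationarity of the true objective in the nonconvex case.

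\myparagraph{Population Size}
A client who is sampled twice links two cohorts. We show that a logarithmic lower bound persists while $T$ is below a small multiple of $n/m^2$, and that it fails at a large multiple.

\subsection{Outline}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} defines the model. Section~\ref{sec:algo} gives the algorithm. The bounds are stated in Section~\ref{sec:theory}, and Section~\ref{sec:discussion} explains what they leave open. The appendix contains complete proofs.

\myparagraph{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, and $\norm{\cdot}_1$ for the $\ell_1$ norm of a vector or the $L^1[0,1]$ norm of a function. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\section{Related Work}\label{sec:related}

Averaging the gradients of the largest losses in a minibatch is the ordered SGD method of Kawaguchi and Lu~\cite{kawaguchi}. Levy et al.~\cite{levy} bounded the bias of the minibatch superquantile by $O(B/\sqrt{\theta m})$, which is the source of the last term in~\eqref{eq:source}. They showed that this bound is tight for that estimator, and that it improves to order $1/m$ when the quantile function of the loss is Lipschitz. Related minibatch surrogates have been studied for spectral risks~\cite{mehta}, finite maxima~\cite{gladin} and policy gradients~\cite{parmas}. These analyses concern particular estimators. The lower bound of~\cite{levy} for general algorithms decays polynomially with the number of samples. We know of no earlier lower bound showing that the bias persists across all algorithms that compare losses within a batch.

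Our proofs borrow from two other areas. Higher-order autocorrelations do not always determine a function up to translation, and the known counterexamples are modulated band-limited functions~\cite{yellott,jaming}. We use this idea in a quantitative form, with the modulation carried by the gradients. Hiding a fast oscillation is also the usual route to logarithmic rates in deconvolution~\cite{carroll}.

Trading variance for bias through polynomial approximation is standard in the estimation of nonsmooth functionals~\cite{lepski,cai}. The closest instance is the problem of learning the distribution of the biases of $T$ coins from $m$ tosses of each~\cite{tian,vinayak}. The scales $1/m$ and $1/\sqrt{m\log T}$ appear there too, and bounds on Bernstein coefficients play the role that they play in our upper bound.

\section{Problem Setup}\label{sec:setup}

\subsection{Federated Learning with the Superquantile}

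There are $n$ clients with differentiable $G$-Lipschitz losses $F_1,\dots,F_n:\R^d\to\R$. The cohorts $S_1,\dots,S_T$ are independent uniform subsets of $[n]$ of size $m$. We assume throughout that $1/m\le\theta\le1/2$ and $T\ge3$. Put
\[
  \sigma=\theta^{-1}\mathbb{I}_{[0,\theta]}\,,\qquad \pi^\theta_i=\int_{(i-1)/n}^{i/n}\sigma(u)\D u\,.
\]
The superquantile of a vector $a\in\R^n$ with sorted entries $a_{(1)}\ge\dots\ge a_{(n)}$ is
\begin{equation}\label{eq:dual}
  \supq_\theta(a)=\sum_{i=1}^n\pi_i^\theta a_{(i)}
  =\max\Big\{\pi^\top a\;:\;0\le\pi_i\le\tfrac1{\theta n},\ \textstyle\sum_i\pi_i=1\Big\}\,.
\end{equation}
The objective is $F_\theta(w)=\supq_\theta(F_1(w),\dots,F_n(w))+\frac\lambda2\norm{w}^2$. Following~\cite{pillutla}, we consider two cases.
\begin{itemize}
\item \emph{Convex case.} Each $F_i$ is convex and $\lambda>0$. The error of a point $w$ is $F_\theta(w)-\min F_\theta$.
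\item \emph{Nonconvex case.} Each $F_i$ is $L$-smooth, $\lambda=0$, and $F_\theta(0)-\inf F_\theta\le\Delta_0$. The error of $w$ is $\norm{\nabla\Phi_\theta(w)}^2$, where $\Phi_\theta(w)=\min_z\{F_\theta(z)+L\norm{z-w}^2\}$ is the Moreau envelope of the true objective.
\end{itemize}

\subsection{Cohort-Relative Algorithms}

The observation in round $t$ is
\begin{equation}\label{eq:obs}
  O_t=\Big(S_t,\ \big(F_i(\cdot)-F_{\min S_t}(0)\big)_{i\in S_t}\Big)\,.
\end{equation}
It contains the identities of the clients and their entire loss functions, with one common constant removed. A \emph{cohort-relative algorithm} is any measurable, possibly randomized, map from $(O_1,\dots,O_T)$ to a point $\hat w$. It may depend on all the problem parameters.

From $O_t$ one can compute every gradient of every client in the cohort, and the difference of any two of their losses at any two points. The definition therefore covers adaptive queries, local training, control variates and server momentum. The maximizing weights in~\eqref{eq:dual} are unchanged when a constant is added to all the losses, and this remains true with an entropic penalty. Hence \dfl{} with exact or smoothed reweighting~\cite[Algorithm 3]{pillutla} is cohort-relative.

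We denote by $\Risk$ the minimax risk in the convex case: the infimum over cohort-relative algorithms of the largest expected error over all dimensions and all losses.

\section{Aggregation with Signed Rank Weights}\label{sec:algo}

Algorithm~\ref{algo} assigns a fixed weight $c_j$ to the client with the $j$th largest loss in the cohort. When $\theta m$ is an integer, weights $1/(\theta m)$ on the first $\theta m$ ranks give the aggregation rule of \dfl{} with one local step. We allow negative weights as well.

\begin{algorithm}[t]
\caption{Federated Averaging with Rank Weights}\label{algo}
\begin{algorithmic}[1]
\Require Weights $c\in\R^m$, step sizes $\gamma_t$, closed convex set $W\ni0$
\State $w_1=0$
\For{$t=1,\dots,T$}
  \State Sort $S_t$ as $i_1,\dots,i_m$ by decreasing loss $F_i(w_t)$, breaking ties by index
  \State Aggregate $g_t=\sum_{j=1}^m c_j\nabla F_{i_j}(w_t)$
  \State Let $w_{t+1}$ be the projection of $w_t-\gamma_t(g_t+\lambda w_t)$ onto $W$
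\EndFor
\end{algorithmic}
\end{algorithm}

The ranks of the cohort members in the whole population form a uniform $m$-subset $I_1<\dots<I_m$ of $[n]$. We define the expected weight of population rank $i$, and the bias of $c$, by
\[
  \bar c_i=\sum_{j=1}^m c_j\,\prob(I_j=i)\,,\qquad \beta(c)=\norm{\bar c-\pi^\theta}_1\,.
\]
The size of the update is controlled by $\norm{c}_1$. The next result, proved in Appendix~\ref{app:weights}, trades one quantity against the other.

\begin{proposition}\label{prop:weights}
There are weights $c\in\R^m$, depending only on $n,m,\theta$ and $\ell$, such that
\[
  \beta(c)\lesssim\frac1{\sqrt{\theta m\ell}}\qquad\text{and}\qquad \norm{c}_1\lesssim1+\frac{e^{\ell/8}}{\sqrt{\theta m}}\,.
\]
\end{proposition}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Lower Bound}

In the following theorem, $K$ bounds the number of rounds that can be linked through shared clients.

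\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0\ge20$ with the following property. Let $n\ge C_0m^2T$, and put
\[
  K=\left\lceil\frac{\log(20T)}{\log\big(n/(em^2T)\big)}\right\rceil,\qquad
  \Gamma=\min\big\{K^2m^2,\ (\theta Km+\log T)\log T\big\}\,.
\]
Consider any cohort-relative algorithm, with output $\hat w$.
\begin{enumerate}
\item[(a)] \emph{Convex case.} For every $B\in(0,\infty]$, there are affine $G$-Lipschitz losses on $\R$ with $0\le F_i(0)\le B$ such that, with probability at least $1/3$,
\[
  F_\theta(\hat w)-\min F_\theta\;\gtrsim\;\frac1\Gamma\,\min\Big\{\frac{G^2}{\lambda},\ \frac{\sqrt\theta\,B}{\log n}\Big\}\,.
\]
\item[(b)] \emph{Nonconvex case.} There are $G$-Lipschitz, $L$-smooth losses on $\R$ with $F_\theta(0)-\inf F_\theta\le G^2/(8L)$ such that $\norm{\nabla\Phi_\theta(\hat w)}^2\gtrsim G^2/\Gamma$ with probability at least $1/3$.
\end{enumerate}
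\end{theorem}

\begin{proof}[Proof Sketch]
We draw offsets $X_i$ from a density $p$ with $(1-\theta)$-quantile $x_\theta$, and consider the losses
\[
  F_i^\pm(w)=AX_i\pm G\sin\big(\omega(X_i-x_\theta)\big)\,w\,.
\]
The superquantile cuts the oscillation sharply at $x_\theta$, so its slope at zero is of order $\pm G/\omega$. To find the sign, an algorithm must locate the offsets of a cohort modulo $2\pi/\omega$. We choose $p$ so that their differences determine their location only up to a smooth error of scale $1/\sqrt{\theta m}$. Modulo $2\pi/\omega$, this error is exponentially close to uniform. Since $p$ is band-limited, it is exactly uniform when $\omega>m$. Appendix~\ref{app:lower} gives the proof.
\end{proof}

\begin{remark}[Bounded Losses]
A nonconstant convex function on $\R^d$ is unbounded, so we read the bound on the losses in~\eqref{eq:source} on the ball of radius $G/\lambda$, which contains the minimizer. On this ball, the losses in part (a) lie in an interval of length $B+2G^2/\lambda$. The full lower bound needs only $B\gtrsim G^2\log n/(\lambda\sqrt\theta)$. For fixed $B$ and $n$ polynomial in $T$, the bound still decays only polylogarithmically in $T$.
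\end{remark}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:upper}
Let $n\ge m$, and run Algorithm~\ref{algo} with the weights of Proposition~\ref{prop:weights}.
\begin{enumerate}
\item[(a)] \emph{Convex case.} Let $W=\{w:\norm{w}\le G/\lambda\}$, $\gamma_t=\frac{4}{\lambda(t+1)}$ and $\hat w=\frac{2}{T(T+1)}\sum_{t=1}^T t\,w_t$. Then
\[
  \E F_\theta(\hat w)-\min F_\theta\;\lesssim\;\frac{G^2}{\lambda T}+\frac{G^2}{\lambda\theta m\ell}\,.
\]
\item[(b)] \emph{Nonconvex case.} Let $W=\R^d$, $\gamma_t=1/(L\sqrt T)$, and let $\hat w$ be uniform on $w_1,\dots,w_T$. Then
\[
  \E\norm{\nabla\Phi_\theta(\hat w)}^2\;\lesssim\;\frac{\Delta_0L+G^2}{\sqrt T}+\frac{G^2}{\theta m\ell}\,.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It rests on the fact that a cohort orders its members as the population does. The bias of the \emph{gradient} is therefore at most $G\beta(c)$, and it enters the error through its square.

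\begin{corollary}\label{cor:minimax}
Let $n\ge C_0m^2T^{3/2}$ and $T\ge\theta m\ell$. Then
\[
  \frac{G^2}{\lambda\ell(\theta m+\ell)}\;\lesssim\;\Risk\;\lesssim\;\frac{G^2}{\lambda\theta m\ell}\,.
\]
In particular, $\Risk\asymp G^2/(\lambda\theta m\log T)$ if $T\le e^{\theta m}$. Up to factors depending only on $\theta$, the risk $\Risk$ is $G^2/(\lambda m\ell)$ throughout.
\end{corollary}
\begin{proof}
We have $n/(em^2T)\ge\sqrt{20T}$, so $K\le2$ and $\Gamma\le4\ell(\theta m+\ell)$. Apply Theorem~\ref{thm:lower}(a) with $B=\infty$, and Theorem~\ref{thm:upper}(a).
\end{proof}

The nonconvex bounds match in the same way when $\Delta_0=G^2/L$ and $T\ge(\theta m\ell)^2$.

\begin{remark}[Tail Averaging]\label{rem:plugin}
Let $\theta m$ and $\theta n$ be integers, and let $c$ be the weights of \dfl{}. Let $H$ count the cohort members in the tail of the population. For $i\le\theta n$ we have $\bar c_i\le1/(\theta n)$, and these entries sum to $\E\min\{1,H/(\theta m)\}$. Hence
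\[
  \beta(c)=2\,\E\Big(1-\frac H{\theta m}\Big)_+=\frac{\E|H-\theta m|}{\theta m}\le\frac1{\sqrt{\theta m}}\,,
\]
and this is the exact order for large $n$. By~\eqref{eq:cvx-general} below, the limiting error of Algorithm~\ref{algo} with these weights is at most $G^2/(\lambda\theta m)$. To see that this order is attained, give $\theta n$ clients the loss $3G^2/\lambda+Gw$ and the others $-Gw$. The output then tends to $-G(1-\beta(c))/\lambda$, whose error is $G^2\beta(c)^2/(2\lambda)$. In the range where Corollary~\ref{cor:minimax} is tight, the optimal gain over this limit is therefore of order $\ell$.
\end{remark}

\subsection{The Role of the Population Size}

Since $K\lesssim\log T$, Theorem~\ref{thm:lower} gives $\Risk\gtrsim G^2/(\lambda\theta m\log^2T)$ for all $T\le n/(C_0m^2)$. A constant factor more rounds changes the rate.

\begin{proposition}\label{prop:threshold}
There is an absolute constant $C_1$ such that, if $T\ge\theta m$ and $C_1n/m^2\le T\le n/m$, then $\Risk\lesssim G^2/(\lambda\sqrt{\theta mT})$.
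\end{proposition}

In this range, shared clients link a constant fraction of the rounds, whose losses can then be put on one scale. The proof is in Appendix~\ref{app:threshold}.

\section{Discussion}\label{sec:discussion}

\myparagraph{Comparing Losses across Rounds}
Theorem~\ref{thm:lower} concerns a design choice, and other designs escape it. The variational formula of Rockafellar and Uryasev~\cite{rockafellar} introduces a threshold that is carried from one round to the next. For bounded convex losses, stochastic gradient descent on that formula converges at a polynomial rate even with $m=1$~\cite[Table 1]{levy}. The one number per round that is missing from~\eqref{eq:obs} thus separates a polynomial rate from a logarithmic one. If the losses of each round carry an arbitrary unknown common offset, then the lower bound applies to every algorithm.

\myparagraph{Privacy}
The private version of \dfl{} estimates the quantile from a noisy histogram with fixed bins. It approximates a cohort-relative rule but is not exactly one, so Theorem~\ref{thm:lower} does not cover it. Algorithm~\ref{algo} uses exact ranks, and we make no privacy claim for it.

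\myparagraph{Remaining Gaps}
The bounds of Corollary~\ref{cor:minimax} differ by the factor $1+\ell/(\theta m)$, which is large only when $\theta$ is small and $\log T\gg\theta m$. We do not determine the optimal dependence on a prescribed bound $B$. Nor do we claim that the rate in Proposition~\ref{prop:threshold} is optimal.

\section{Conclusion}

We have determined how far the bias of superquantile aggregation can be reduced by comparing clients within their cohorts. At a fixed tail threshold, tail averaging has a limiting error of order $1/m$. Signed rank weights reach $1/(m\min\{m,\log T\})$, and in a large population no cohort-relative algorithm does better.

\appendix
\section*{Appendix}

Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}. Appendix~\ref{app:conv} proves Theorem~\ref{thm:upper} and Propositions~\ref{prop:weights} and~\ref{prop:threshold}.

\section{Lower Bound Analysis}\label{app:lower}

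\subsection{The Hard Populations}

Let $\nu=\lceil\log_2n\rceil$ and $\sinc x=(\sin x)/x$. Define
\[
  \psi(x)=Z\,\sinc\Big(\frac x4\Big)\,\sinc^\nu\Big(\frac x{4\nu}\Big)\,,\qquad \rho=\psi^2\,,
\]
where $Z>0$ makes $\rho$ a probability density. The offsets will have density
\begin{equation}\label{eq:p}
  p(x)=2\theta\,\rho(x)+(1-2\theta)\sqrt\theta\,\rho\big(\sqrt\theta\,x+8\nu\big)\,.
\end{equation}
The first component contains the quantile. The second lies to its left, and is wide enough to reveal little about location. We use two lemmas, which are proved in Appendix~\ref{app:lower-lemmas}.

\begin{lemma}\label{lem:density}
Let $n\ge10/\theta$. The density $p$ extends to an entire function that is $O(x^{-2})$ uniformly on each horizontal strip, and it has the following properties.
\begin{enumerate}
\item[(a)] $\int_\R|p(x+\im y)|\D x\le\Lambda(y):=1+3\theta(\cosh y-1)$ for all real $y$.
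\item[(b)] $\int_\R|p''|\le3\theta$.
\item[(c)] There is a point $x_\theta$ with $\int_{x_\theta}^\infty p=\theta$ and $p(x_\theta)\ge3\theta/20$.
\item[(d)] The mass of $p$ outside $[-16\nu/\sqrt\theta,\,8\nu]$ is at most $4\pi/n^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:hiding}
Let $X_1,\dots,X_N$ be independent with density $p$, and let $\omega>0$. Put $Y=(X_i-X_1)_{i=2}^N$ and $U=\omega X_1\in\R/2\pi\mathbb{Z}$. For every $y>0$, the total variation distance between the laws of $(Y,U)$ and $(Y,U+\pi)$ is at most $2\Lambda(y)^N/(e^{\omega y}-1)$. In particular, it is zero if $\omega>N$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\omega=60\sqrt\Gamma\ge60$ and $s(x)=\sin(\omega(x-x_\theta))$. Draw $X_1,\dots,X_n$ independently from $p$, and independently of the cohorts. For a scale $A>0$ to be chosen, define
\begin{equation}\label{eq:hard}
  F_i^\pm(w)=AX_i\pm G\,s(X_i)\,w\,.
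\end{equation}
Write $\prob^\pm$ for the joint law of the offsets, the cohorts and the output under each sign. Lemma~\ref{lem:density} applies because $n\ge20m\ge20/\theta$.

\myparagraph{1. Few rounds are linked}
Join two rounds by an edge if their cohorts intersect. A uniform cohort meets a given one with probability at most $m^2/n$. Removing leaves one at a time shows that a given tree on $K+1$ rounds is present with probability at most $(m^2/n)^K$. By Cayley's formula, the probability that some connected component has more than $K$ rounds is at most
\[
  \binom T{K+1}(K+1)^{K-1}\Big(\frac{m^2}n\Big)^K\le T\Big(\frac{em^2T}n\Big)^K\le\frac1{20}\,.
\]

\myparagraph{2. The observations hide the sign}
Condition on cohorts for which every component has at most $K$ rounds. The components have disjoint sets of clients, each of size at most $M=Km$. Form the pair $(Y,U)$ of Lemma~\ref{lem:hiding} from the offsets of each component. There are at most $T$ such pairs, and they are independent. If $i_0$ is the first client of a component, then for every client $i$ in it,
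\[
  s(X_i)=\sin\big(\omega(X_i-X_{i_0})+U-\omega x_\theta\big)\,.
\]
The observations~\eqref{eq:obs} under the sign $+$ are therefore a function of the pairs $(Y,U)$. Under the sign $-$, they are the same function of the pairs $(Y,U+\pi)$.

If $\Gamma=M^2$, then $\omega>M$ and the two conditional laws coincide. Otherwise, take $y=\min\{1,\sqrt{\log T/(\theta M)}\}$. Then $\omega y\ge60\log T$. Since $\cosh y-1\le y^2$, we also have $\Lambda(y)^M\le e^{3\theta My^2}\le T^3$. By Lemma~\ref{lem:hiding}, the conditional laws are within distance $2T^4/(T^{60}-1)\le1/20$.

Together with step 1, this bounds the total variation distance between the two laws of $(O_1,\dots,O_T)$ by $1/10$. Hence
\begin{equation}\label{eq:test}
  \prob^+(\hat w\ge0)+\prob^-(\hat w\le0)\ge\frac9{10}\,.
\end{equation}

\myparagraph{3. The superquantile depends on the sign}
Integrating by parts twice and using Lemma~\ref{lem:density}(b) and (c), we get
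\[
  \mu:=\frac1\theta\int_{x_\theta}^\infty s\,p
  =\frac{p(x_\theta)}{\theta\omega}-\frac1{\theta\omega^2}\int_{x_\theta}^\infty s\,p''
  \ge\frac3{20\omega}-\frac3{\omega^2}\ge\frac1{10\omega}\,.
\]
Let $\hat\pi$ attain the maximum in~\eqref{eq:dual} for the vector $X$, and put $\hat\mu=\sum_i\hat\pi_is(X_i)$. We compare $\hat\pi$ with the weights $\pi_i'=\mathbb{I}(X_i>x_\theta)/(\theta n)$. One of these two vectors dominates the other in every coordinate, so $\norm{\hat\pi-\pi'}_1=|1-\sum_i\pi_i'|$. The sums $\sum_i\pi_i'$ and $\sum_i\pi_i's(X_i)$ have means $1$ and $\mu$, and variances at most $1/(\theta n)$. Thus $\E|\hat\mu-\mu|\le2/\sqrt{\theta n}$.

Let $E$ be the event that $\hat\mu\ge1/(20\omega)$ and all the $X_i$ lie in the interval of Lemma~\ref{lem:density}(d). By Markov's inequality and a union bound,
\[
  \prob(E^c)\le\frac{40\omega}{\sqrt{\theta n}}+\frac{4\pi}n\,.
\]
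From $K\lesssim\log T$ and $\theta m\ge1$ we get $\omega^2/(\theta n)\lesssim m\log^2T/n\lesssim1/C_0$. We fix $C_0$ large enough that $\prob(E^c)\le1/10$.

For $|w|\le A/(G\omega)$, the maps $x\mapsto Ax\pm Gs(x)w$ are nondecreasing. The weights $\hat\pi$ remain optimal on this interval, so that
\begin{equation}\label{eq:linear}
  \supq_\theta\big(F_1^\pm(w),\dots,F_n^\pm(w)\big)=A\,\supq_\theta(X)\pm G\hat\mu w\qquad\text{for }|w|\le\frac A{G\omega}\,.
\end{equation}

\myparagraph{4. Fixing a population}
By~\eqref{eq:test}, we have $\prob^+(E,\hat w\ge0)+\prob^-(E,\hat w\le0)\ge7/10$. One of the two terms exceeds $1/3$. The two objectives are mirror images of each other, so we may suppose that it is the first. There is then a realization of $X$ in $E$ for which the algorithm, run on the losses $F_i^+$, returns $\hat w\ge0$ with probability at least $1/3$. Fix this realization. It remains to show that every $w\ge0$ has a large error.

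\myparagraph{5. Convex case}
Take $A=\min\{G^2/\lambda,\ \sqrt\theta B/(24\nu)\}$. The values $F_i^+(0)$ lie in an interval of length at most $B$. Adding a common constant moves them into $[0,B]$, and changes neither the observations nor the errors. With $r=A/(20G\omega)$, identity~\eqref{eq:linear} gives
\[
  F_\theta(0)-F_\theta(-r)=G\hat\mu r-\frac\lambda2r^2\ge\frac A{400\omega^2}-\frac{\lambda A^2}{800G^2\omega^2}\ge\frac A{800\omega^2}\,.
\]
By convexity, $F_\theta(w)\ge F_\theta(0)$ for all $w\ge0$. This proves part (a).

\myparagraph{6. Nonconvex case}
Take $A=G^2/L$. Let $h$ be the function with $h(0)=0$ whose derivative is $Lw$ clipped to $[-G/2,G/2]$, and replace~\eqref{eq:hard} by the losses $\frac12F_i^\pm+h$. Since $h$ is fixed and even, steps 1 to 4 still apply. The new losses are convex, $G$-Lipschitz and $L$-smooth. Moreover,
\[
  F_\theta(0)-\inf F_\theta\le\sup_w\big\{G|w|/2-h(w)\big\}=\frac{G^2}{8L}\,.
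\]
Let $r=G/(80L\omega)$. By~\eqref{eq:linear}, $F_\theta'(-r)\ge G/(40\omega)-Lr=Lr$. Take any $w\ge0$ and let $z$ be its proximal point, so that $\Phi_\theta'(w)=2L(w-z)\in\partial F_\theta(z)$. If $z\ge-r$, this subgradient is at least $Lr$ by convexity. If $z<-r$, then $2L(w-z)\ge2Lr$. In both cases $\Phi_\theta'(w)\ge G/(80\omega)$, which proves part (b). \qed

\subsection{Intermediate Results}\label{app:lower-lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
The analyticity and the decay follow from those of $\sinc$. The Fourier transform $\hat\psi(\xi)=\int\psi(x)e^{-\im\xi x}\D x$ is even and supported in $[-1/2,1/2]$. Plancherel's identity gives
\[
  \int|\rho(x+\im y)|\D x=\frac1{2\pi}\int|\hat\psi(\xi)|^2\cosh(2\xi y)\D\xi\le\cosh y\,.
\]
The integral in (a) is therefore at most $2\theta\cosh y+(1-2\theta)\cosh(\sqrt\theta y)$. Comparing power series shows that $\cosh(\sqrt\theta y)-1\le\theta(\cosh y-1)$, and (a) follows.

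By Plancherel's identity again, $\psi$, $\psi'$ and $\psi''$ have $L^2(\R)$ norms at most $1$, $1/2$ and $1/4$. As $\rho''=2\psi\psi''+2(\psi')^2$, we get $\int|\rho''|\le1$. Then $\int|p''|\le2\theta+(1-2\theta)\theta$, which is (b).

Since $\sinc x\ge1-x^2/6$, we have $\rho/Z^2\ge(95/96)^4$ on $[-1,1]$. Together with $\int\sinc^2(x/4)\D x=4\pi$, this gives $1/(4\pi)\le Z^2\le1$, and hence $\rho\ge3/40$ on $[-1,1]$. For $|x|\ge8\nu$ we have $|\sinc(x/(4\nu))|\le1/2$, so
\[
  \int_{|x|\ge8\nu}\rho\le4\pi\cdot4^{-\nu}\le\frac{4\pi}{n^2}\,.
\]
Applying this to both components of~\eqref{eq:p} proves (d). Finally, $\rho$ is even, so
\[
  \int_0^\infty p\ge\theta\,,\qquad\int_1^\infty p\le\theta-\frac{3\theta}{20}+\frac{4\pi}{n^2}\le\theta\,.
\]
We can therefore choose $x_\theta\in[0,1]$, where $p\ge2\theta\rho\ge3\theta/20$. This is (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hiding}]
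The density of $(Y,X_1)$ at $(v,x)$ is $f_v(x)=p(x)\prod_{i=2}^Np(x+v_i)$. Let $g_v(u)$ be the density of $(Y,U)$. Its Fourier coefficients in $u$ are
\[
  a_r(v)=\int_0^{2\pi}g_v(u)e^{\im ru}\D u=\int_\R f_v(x)e^{\im r\omega x}\D x\,.
\]
The function $f_v$ is entire and is $O(x^{-2})$ on horizontal strips, so we may move the last integral to the line $\R+\im y$. Fubini's theorem and Lemma~\ref{lem:density}(a) then give, for $r\ge1$,
\[
  \int|a_r(v)|\D v\le e^{-r\omega y}\iint|f_v(x+\im y)|\D x\D v\le e^{-r\omega y}\Lambda(y)^N\,.
\]
Also $|a_{-r}|=|a_r|$. The Fourier series of $g_v$ thus converges absolutely for almost every $v$, and almost everywhere
\[
  g_v(u)-g_v(u+\pi)=\frac1\pi\sum_{r\text{ odd}}a_r(v)e^{-\im ru}\,.
\]
The total variation distance is half the integral of the absolute value of this difference. It is at most $2\sum_{r\ge1}e^{-r\omega y}\Lambda(y)^N$, as claimed. If $\omega>N$, use $\Lambda(y)\le2e^y$ and let $y\to\infty$.
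\end{proof}

\section{Convergence Analysis}\label{app:conv}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $\beta=\beta(c)$ and $V=\norm{c}_1$, and let $\E_t$ denote expectation given $S_1,\dots,S_{t-1}$. Sort the whole population by decreasing loss at $w_t$, breaking ties by index, and put $\bar g_t=\sum_i\pi_i^\theta\nabla F_{(i)}(w_t)$. The order of the cohort is the restriction of this order, so $\E_tg_t=\sum_i\bar c_i\nabla F_{(i)}(w_t)$. Hence
\begin{equation}\label{eq:oracle}
  \norm{\E_tg_t-\bar g_t}\le G\beta\,,\qquad\norm{g_t}\le GV\,.
\end{equation}
Since $e^\ell\le T$ and $T^{-1/4}\lesssim1/\ell$, Proposition~\ref{prop:weights} gives
\begin{equation}\label{eq:tradeoff}
  \beta^2\lesssim\frac1{\theta m\ell}\,,\qquad V^2\lesssim1+\frac{T^{1/4}}{\theta m}\lesssim1+\frac{\sqrt T}{\theta m\ell}\,.
\end{equation}
We now insert~\eqref{eq:oracle} into the standard arguments of~\cite{lacoste} and~\cite{davis}.

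\myparagraph{Convex case}
By~\eqref{eq:dual}, $\bar g_t+\lambda w_t$ is a subgradient of $F_\theta$ at $w_t$. The superquantile term is $G$-Lipschitz, so the minimizer $w^\star$ lies in $W$. Put $d_t=\norm{w_t-w^\star}$ and $e_t=F_\theta(w_t)-F_\theta(w^\star)$. Strong convexity and~\eqref{eq:oracle} give
\[
  \E_t\langle g_t+\lambda w_t,w_t-w^\star\rangle\ge e_t+\frac\lambda2d_t^2-G\beta d_t\ge e_t+\frac\lambda4d_t^2-\frac{G^2\beta^2}\lambda\,.
\]
The projection is nonexpansive and $\norm{g_t+\lambda w_t}\le G(1+V)$. Expanding $d_{t+1}^2$, we obtain
\[
  e_t\le\frac{G^2\beta^2}\lambda+\frac{\lambda(t-1)}8d_t^2-\frac{\lambda(t+1)}8\E_td_{t+1}^2+\frac{2G^2(1+V)^2}{\lambda(t+1)}\,.
\]
Multiply by $t$, take expectations and sum. The middle terms telescope, and Jensen's inequality yields, for any weights $c$,
\begin{equation}\label{eq:cvx-general}
  \E F_\theta(\hat w)-F_\theta(w^\star)\le\frac{G^2\beta^2}\lambda+\frac{4G^2(1+V)^2}{\lambda(T+1)}\,.
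\end{equation}
Part (a) follows from~\eqref{eq:tradeoff}.

\myparagraph{Nonconvex case}
Let $z_t$ be the proximal point of $w_t$ and $d_t=\norm{z_t-w_t}$, so that $\norm{\nabla\Phi_\theta(w_t)}=2Ld_t$. From~\eqref{eq:dual}, smoothness, and the inequality $F_\theta(z_t)+Ld_t^2\le F_\theta(w_t)$, we get
\[
  \langle\bar g_t,z_t-w_t\rangle\le F_\theta(z_t)-F_\theta(w_t)+\frac L2d_t^2\le-\frac L2d_t^2\,.
\]
By~\eqref{eq:oracle}, it follows that $\E_t\langle g_t,z_t-w_t\rangle\le-\frac L4d_t^2+G^2\beta^2/L$. Using $z_t$ as a candidate in the definition of $\Phi_\theta(w_{t+1})$ gives, with $\gamma=1/(L\sqrt T)$,
\[
  \E_t\Phi_\theta(w_{t+1})\le\Phi_\theta(w_t)-\frac\gamma8\norm{\nabla\Phi_\theta(w_t)}^2+2\gamma G^2\beta^2+L\gamma^2G^2V^2\,.
\]
We sum over $t$ and use $\Phi_\theta(0)-\inf\Phi_\theta\le\Delta_0$ to find
\[
  \E\norm{\nabla\Phi_\theta(\hat w)}^2\le\frac{8(\Delta_0L+G^2V^2)}{\sqrt T}+16G^2\beta^2\,.
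\]
Part (b) follows from~\eqref{eq:tradeoff}. \qed

\subsection{Proof of Proposition~\ref{prop:weights}}\label{app:weights}

Sampling a cohort smooths the rank weights. We approximate $\sigma$ by a polynomial on which this smoothing can be inverted. Define
\[
  b_j(u)=\binom{m-1}{j-1}u^{j-1}(1-u)^{m-j}\,,\qquad
  D_mf=m\sum_{j=1}^mb_j\int_0^1fb_j\,,\qquad
  \Leg f=-\big(u(1-u)f'\big)'\,.
\]
We use the classical facts (F1)--(F3) stated in Appendix~\ref{app:useful}.

\myparagraph{1. Approximating the step}
Substitute $u=\sin^2(x/2)$, so that $\mathrm{d}u=\frac12\sin x\D x$ on $[0,\pi]$. Then $\theta\sigma(u)=\chi(x)$, where $\chi$ is the $2\pi$-periodic indicator of an interval $[-x_0,x_0]$ with $x_0\le\pi\sqrt\theta$. Let $J_k$ be the kernel of (F1). The convolution $\chi*J_k$ is an even trigonometric polynomial of degree at most $k$, and hence a polynomial in $u$ of degree at most $k$. Put $P_k=\theta^{-1}\chi*J_k$ if $k\sqrt\theta\ge1$, and $P_k=0$ otherwise.

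Within a period, $\chi(x-t)$ and $\chi(x)$ differ on a set of measure at most $2|t|$, on which $|\sin x|\le x_0+|t|$. For $k\sqrt\theta\ge1$ this gives
\begin{equation}\label{eq:jackson}
  \norm{P_k-\sigma}_1\lesssim\frac1\theta\int_{-\pi}^\pi J_k(t)\,|t|\,(\sqrt\theta+|t|)\D t\lesssim\frac1{k\sqrt\theta}\,.
\end{equation}
The final bound also holds when $k\sqrt\theta<1$, since $\norm{\sigma}_1=1$. In both cases $\norm{P_k}_1\lesssim1$.

Note that $P_1=0$. If $k$ is a power of two, then (F2) and~\eqref{eq:jackson} give
\begin{equation}\label{eq:LP}
  \norm{\Leg P_k}_1\le\sum_{i=1}^{\log_2k}C_*4^i\norm{P_{2^i}-P_{2^{i-1}}}_1\lesssim\frac k{\sqrt\theta}\,.
\end{equation}
If $m\ell<32C_*$, the proposition holds with $c=0$. Otherwise, let $k$ be the largest power of two with $z:=C_*k^2\le m\ell/32$. Then $k\asymp\sqrt{m\ell}$, $z\le m^2/32$ and $k\le m-1$.

\myparagraph{2. Inverting the smoothing}
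Consider the function
\[
  \Psi(\zeta)=\prod_{j\ge m}\Big(1-\frac\zeta{j(j+1)}\Big)^{-1}=1+\sum_{s\ge1}\alpha_s\zeta^s\,,\qquad|\zeta|<m(m+1)\,.
\]
Its coefficients are nonnegative. Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$ and $\sum_{j\ge m}\frac1{j(j+1)}=\frac1m$, we have $\Psi(z)\le e^{2z/m}$.

The eigenvalues in (F3) satisfy $\eta_r(j)/\eta_r(j+1)=1-\frac{r(r+1)}{j(j+1)}$, and $\eta_r(j)\to1$ as $j\to\infty$. Therefore $1/\eta_r(m)=\Psi(r(r+1))$. It follows that $f=P_k+\sum_{s\ge1}\alpha_s\Leg^sP_k$ is a polynomial with $D_mf=P_k$. The operator $\Leg$ does not increase degrees, so (F2) and~\eqref{eq:LP} give
\[
  \norm{f-P_k}_1\le\sum_{s\ge1}\alpha_sz^{s-1}\norm{\Leg P_k}_1
  =\frac{\Psi(z)-1}z\norm{\Leg P_k}_1
  \le\frac2me^{2z/m}\norm{\Leg P_k}_1
  \lesssim\frac{\sqrt\ell\,e^{\ell/16}}{\sqrt{\theta m}}\,.
\]
Hence $\norm{f}_1\lesssim1+e^{\ell/8}/\sqrt{\theta m}$.

\myparagraph{3. Defining the weights}
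Put $\tilde c_j=\int_0^1fb_j$. The $b_j$ are nonnegative and sum to one, so $\norm{\tilde c}_1\le\norm{f}_1$. These weights are suited to sampling with replacement, and we convert them as follows.

Let $I_1<\dots<I_m$ be a uniform $m$-subset of $[n]$. By Lemma~\ref{lem:resample}, we can select from it a tuple distributed as $m$ independent uniform draws from $[n]$. Write the sorted draws as $I_{R_1}\le\dots\le I_{R_m}$. The positions $R_j\in[m]$ are independent of the subset. Define
\[
  c_l=\sum_{j=1}^m\tilde c_j\,\prob(R_j=l)\,.
\]
Then $\norm{c}_1\le\norm{\tilde c}_1\le\norm{f}_1$, which is the second claim.

The variable $I_{R_j}$ has the law of $\lceil nU_{(j)}\rceil$, where $U_{(j)}$ is the $j$th smallest of $m$ independent uniform variables on $[0,1]$. The density of $U_{(j)}$ is $mb_j$, so
\[
  \bar c_i=\sum_{j=1}^m\tilde c_j\,\prob(I_{R_j}=i)=\int_{(i-1)/n}^{i/n}D_mf=\int_{(i-1)/n}^{i/n}P_k\,.
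\]
Thus $\beta(c)\le\norm{P_k-\sigma}_1$, and~\eqref{eq:jackson} gives the first claim. \qed

\subsection{Proof of Proposition~\ref{prop:threshold}}\label{app:threshold}

Let $a=(4e)^{-4}$, $C_1=12/a$ and $N=\lfloor amT\rfloor$. The assumptions imply $m\ge C_1$, so $N\ge amT/2$. They also imply $N/n\le a$.

Fix a set of at least $T/3$ rounds. The probability that their cohorts cover at most $N$ clients is at most
\[
  \binom nN\Big(\frac Nn\Big)^{mT/3}\le e^N\Big(\frac Nn\Big)^{mT/3-N}\le\big(ea^{1/4}\big)^{mT}\le4^{-T}\,.
\]
Suppose that they cover more than $N$ clients, and that at least $T/3$ rounds remain. The remaining cohorts all avoid these clients with conditional probability at most $e^{-NmT/(3n)}\le e^{-aC_1T/6}\le4^{-T}$.

By a union bound over sets of rounds, none of these events occurs, except with probability $2^{1-T}$. In that case, the intersection graph of the cohorts has a component with more than $T/3$ rounds. Otherwise, some union of components would contain between $T/3$ and $2T/3$ rounds, and would share no client with the rest. This large component covers more than $N$ clients.

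The algorithm returns $0$ if $\theta N<9$, or if no component covers $N$ clients. The error of $0$ is at most $G^2/(2\lambda)$. Both contributions are within the claimed bound, because $2^{-T}\le1/T\le1/\sqrt{\theta mT}$.

Otherwise, it takes the earliest component that covers at least $N$ clients and selects $N$ of them at random. The shared clients determine all the selected losses up to one common constant. By symmetry under relabeling, the selected set is a uniform $N$-subset of $[n]$, conditionally on reaching this step. Put $T'=\lfloor\sqrt{\theta N}\rfloor\ge3$ and $m'=\lfloor N/T'\rfloor$, so that $\theta m'\ge\sqrt{\theta N}/2\ge1$. Using Lemma~\ref{lem:resample}, the algorithm simulates $T'$ independent uniform cohorts of size $m'$ and runs Algorithm~\ref{algo} on them. By Theorem~\ref{thm:upper}(a), the expected error is $O(G^2/(\lambda\sqrt{\theta N}))$. \qed

\subsection{Useful Results}\label{app:useful}

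We use three facts from approximation theory.
\begin{enumerate}
\item[(F1)] \emph{Jackson kernel}~\cite[Ch.~7]{devore}. For each $k\ge1$, there is a nonnegative even trigonometric polynomial $J_k$ of degree at most $k$ with $\int_{-\pi}^\pi J_k=1$ and $\int_{-\pi}^\pi|t|^jJ_k(t)\D t\lesssim k^{-j}$ for $j=1,2$.
\item[(F2)] \emph{Bernstein--Markov inequalities}~\cite[Sec.~8.4]{ditzian}. Every polynomial $P$ of degree at most $k$ satisfies $\norm{P'}_1\lesssim k^2\norm{P}_1$ and $\norm{u(1-u)P''}_1\lesssim k^2\norm{P}_1$. Hence $\norm{\Leg P}_1\le C_*k^2\norm{P}_1$ for an absolute constant $C_*\ge1$.
\item[(F3)] \emph{Bernstein--Durrmeyer operator}~\cite{derriennic}. The Legendre polynomial of degree $r\le m-1$ on $[0,1]$ is an eigenfunction of $\Leg$ with eigenvalue $r(r+1)$. It is also an eigenfunction of $D_m$, with eigenvalue
\[
  \eta_r(m)=\frac{m!\,(m-1)!}{(m+r)!\,(m-1-r)!}\,.
\]
\end{enumerate}

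\begin{lemma}\label{lem:resample}
Let $S$ be a uniform $N$-subset of $[n]$. Let $\xi$ be an independent random tuple of at most $N$ elements of $[n]$, whose law is invariant under permutations of $[n]$. Mapping the distinct entries of $\xi$ into $S$ by a uniform random injection gives a tuple with the same law as $\xi$.
\end{lemma}
\begin{proof}
The map preserves the pattern of equalities among the entries. Given this pattern, the distinct values of either tuple form a uniform sequence of distinct elements of $[n]$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{cai} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 2011.

\bibitem{carroll} R.~J. Carroll and P.~Hall. Optimal rates of convergence for deconvolving a density. \emph{Journal of the American Statistical Association}, 83, 1988.

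\bibitem{davis} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29, 2019.

\bibitem{derriennic} M.~M. Derriennic. Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. \emph{Journal of Approximation Theory}, 31, 1981.

\bibitem{devore} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{ditzian} Z.~Ditzian and V.~Totik. \emph{Moduli of Smoothness}. Springer, 1987.

\bibitem{gladin} E.~Gladin, A.~Popova, and G.~Babinskii. Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872, 2026.

\bibitem{jaming} P.~Jaming and M.~N. Kolountzakis. Reconstruction of functions from their triple correlations. \emph{New York Journal of Mathematics}, 9:149--164, 2003.

\bibitem{kawaguchi} K.~Kawaguchi and H.~Lu. Ordered SGD: A new stochastic optimization framework for empirical risk minimization. In \emph{AISTATS}, 2020.

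\bibitem{lacoste} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

\bibitem{lepski} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

\bibitem{levy} D.~Levy, Y.~Carmon, J.~C. Duchi, and A.~Sidford. Large-scale methods for distributionally robust optimization. In \emph{NeurIPS}, 2020. arXiv:2010.05893.

\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.

\bibitem{mehta} R.~Mehta, V.~Roulet, K.~Pillutla, L.~Liu, and Z.~Harchaoui. Stochastic optimization for spectral risk measures. In \emph{AISTATS}, 2023. arXiv:2212.05149.

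\bibitem{parmas} P.~Parmas, Y.~Kim, K.~Matsutani, S.~Takashiro, S.~Nishimori, T.~Kojima, Y.~Iwasawa, and Y.~Matsuo. OrderGrad: Optimizing beyond the mean with order-statistic policy gradient estimation. arXiv:2606.06096, 2026.

\bibitem{pillutla} K.~Pillutla, Y.~Laguel, J.~Malick, and Z.~Harchaoui. Federated learning with superquantile aggregation for heterogeneous data. arXiv:2112.09429, 2021.

\bibitem{rockafellar} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2, 2000.

\bibitem{tian} K.~Tian, W.~Kong, and G.~Valiant. Learning populations of parameters. In \emph{NeurIPS}, 2017.

\bibitem{vinayak} R.~K. Vinayak, W.~Kong, G.~Valiant, and S.~Kakade. Maximum likelihood estimation for learning populations of parameters. In \emph{ICML}, 2019.

\bibitem{yellott} J.~I. Yellott and G.~J. Iverson. Uniqueness properties of higher-order autocorrelation functions. \emph{Journal of the Optical Society of America A}, 9, 1992.

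\end{thebibliography}
\end{document}
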